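# The Size of an Optimal Deep Sign Network on Binary 1-D Data is Set by a Fraction in Lowest Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep sign networks on 1-D data are equivalent to Lasso models, provided they have as many parallel units as some Lasso solution has nonzero entries. We ask how many units that is. Consider units of width $m$ and $\pm1$ labels with $k>m$ switches, where $k$ is rounded up to the parity of $m$. We prove that the fewest units in a minimum-weight interpolating network is

$$(1+o(1))\left(\max\Big\{\frac km,\frac{2k}{k-m}\Big\}+\frac{2\log q}{\log\log q}\right)$$

as $q\to\infty$, where $q$ is the denominator of $m/k$ in lowest terms. For square waves with $k$ equal runs, the same count holds along the whole nonzero solution path. The proof also gives the asymptotically smallest support of an equal-probability sampling design.

## 1 Introduction

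A parallel sign network is a linear combination of subnetworks, called units, whose neurons output $\pm1$. Zeger and Pilanci [1] show that training it with weight decay on $N$ points in one dimension amounts to the Lasso problem

$$\min_{\mathbf z}\ \tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\beta\|\mathbf z\|_1. \tag{1}$$

The columns of $\mathbf A$ are binary vectors with at most $m$ switches, where $m$ is the width of a unit.

Their equivalence assumes at least $\|\mathbf z^*\|_0$ units, for some solution $\mathbf z^*$. With two layers the solution is unique. Deep dictionaries are redundant, so solutions of very different sparsity can coexist. For deep networks, [1] finds the required number of units in one case: a square wave that is itself in the dictionary needs one unit.

What happens when the units are too narrow to match the labels alone? Labels with $k$ switches can be interpolated by about $k/m$ units, so one might expect that many to suffice for optimality too. We show that they do not, and we find the correct number.

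### 1.1 Contributions

1. For all binary labels and all widths, we find the fewest units in a minimum-weight interpolating network, including the leading constant (Theorem 3.2).
2. We give the analogous formula for equal-probability sampling designs (Corollary 3.4).
3. We find the solution path for square waves that are not in the dictionary (Theorem 4.1).
4. For these waves, the worst-case duality gap with $r$ units is $r^{-\Theta(r)}$ when $m/k$ stays away from $0$ and $1$ (Theorem 4.2).
5. With unequal run lengths, regularization can raise the number of units needed to order $N$ (Proposition 4.3).

### 1.2 Related Work

Convex models of networks with binary activations are developed in [1, 2]. The general guarantee on their size is of Carathéodory type: some Lasso solution has at most $N$ nonzero entries [3]. Sparsest optimal solutions are understood for shallow ReLU networks in one dimension [4, 5]. With too few units, the general bounds on the gap to the convex model decay like $1/r$ [6, 7].

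Our problem reduces to one resembling survey sampling. Systematic sampling [8] and Carathéodory's theorem [9] give designs with at most as many possible samples as population members. Systematic designs have supports that are minimal under inclusion [10]. We minimize the cardinality of the support, which can be far smaller. Kenyon's bound for tiling a rectangle with squares [11] also has a ratio term and an arithmetic term, and our reductions follow the same Euclidean idea.

The closest precedents for the arithmetic term are due to Håstad [12] and Alon and Vũ [13]. They construct particular binary systems of size $r$ whose solutions involve numbers of size $r^{(1/2-o(1))r}$, matching Hadamard's inequality. Our lower bound refines that standard determinant argument. Our upper bound attains this scale for *every prescribed fraction*, with nonnegative solutions. For comparison, Shah [14] realizes every prescribed determinant up to order $2^r/r$. We know of no earlier asymptotic formula for either the network problem or the sampling problem.

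## 2 Preliminaries

### 2.1 Notation and assumptions

The $N$ data points are distinct and ordered. Logarithms are natural, and $\Lambda(x)=\log x/\log\log x$.

The switching set $\mathbf H^{(m)}$ consists of the vectors in $\{-1,1\}^N$ with first entry $1$ and at most $m$ sign changes. A *feature* is a member of $\pm\mathbf H^{(m)}$. Absorbing signs, we write $\mathbf A\mathbf z$ as a nonnegative combination of features with total weight $\|\mathbf z\|_1$.

For $\mathbf v\in\mathbb R^N$, put $v_0=(-1)^mv_N$. A *closed switch* of a binary vector $\mathbf h$ is an index $n\in[N]$ with $h_n\ne h_{n-1}$. Their number $\kappa(\mathbf h)$ is the number of sign changes rounded up to the parity of $m$. Hence $\mathbf h$ is a feature exactly when $\kappa(\mathbf h)\le m$.

A set of vertices of the cycle $C_k$ is *independent* if no two of them are adjacent.

### 2.2 Neural net architectures

We use the architectures of [1], with $r$ parallel units. For rectangular networks of depth at least 3, $m$ is the hidden width of a unit. For tree networks, $m$ is the number of first-layer neurons in a unit. Two-layer networks have $m=1$.

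### 2.3 Training problem

Let $p_r^*$ be the optimal weight-decay training loss with $r$ units, and let $p^*$ be the optimal value of (1). We use the following consequence of Lemmas D.3, E.3, E.19 and Propositions E.17, E.18 of [1].

**Lemma 2.1** ([1]). *The value $p_r^*$ is the minimum of (1), with dictionary $\mathbf H^{(m)}$, subject to $\|\mathbf z\|_0\le r$.*

In the same way, minimum-weight interpolating networks correspond to solutions of

$$\min\ \|\mathbf z\|_1\quad\text{subject to}\quad \mathbf A\mathbf z=\mathbf y, \tag{2}$$

with one unit for each nonzero entry.

## 3 Main Results

We first turn (2) into a problem on a cycle, and then solve that problem. Proofs are in Appendices A–C.

Let $\mathbf y\in\{-1,1\}^N$ and $k=\kappa(\mathbf y)$. If $k\le m$, one unit is optimal. Assume $k>m$, and put

$$s=\frac{k-m}{2},\qquad q=\frac{k}{\gcd(k,m)}.$$

The closed switches cut the indices, arranged in a circle, into $k$ *runs*. We identify the runs with the vertices of $C_k$. Let $\mathbf y^I$ be $\mathbf y$ with the runs in $I$ negated.

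**Lemma 3.1.** *Problem (2) has value $k/m$. Its solutions are exactly the representations $\mathbf y=\frac km\mathbb E\,\mathbf y^I$ in which $I$ is a random independent $s$-set of $C_k$ containing each vertex with probability $s/k$.*

*The least support of a solution therefore depends only on $k$ and $m$. Call it $R(k,m)$. It satisfies*

$$\max\{k/m,\ k/s\}\le R(k,m)\le k/\gcd(k,s)\le 2q.$$

**Example.** For $k=6$ and $m=2$, three units are optimal:

$$(1,-1,1,-1,1,-1)=(-1,-1,1,1,1,-1)+(1,1,1,-1,-1,-1)+(1,-1,-1,-1,1,1).$$

The bounds in Lemma 3.1 are usually far apart. The next theorem closes the gap.

**Theorem 3.2.** *As $q\to\infty$, uniformly over $k>m\ge1$ of equal parity,*

$$R(k,m)=(1+o(1))\left(\max\Big\{\frac km,\frac{2k}{k-m}\Big\}+\frac{2\log q}{\log\log q}\right).$$

The term $k/m$ appears because every switch must be made by some unit. The term $2k/(k-m)$ appears because every run must be negated by some unit. The last term is the cost of balancing the weights exactly.

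Widening the units can thus increase the number needed. Lemma 3.1 gives $R(k,1)=R(k,k-2)=k$, whereas widths near $k/2$ need only $O(\log k/\log\log k)$ units.

A small change in the labels can also have a large effect. We have $R(3m,m)=3$ for every $m$, but $R(3m+2,m)\sim2\log m/\log\log m$.

### 3.1 Sparse decompositions with fixed sum

The upper bound rests on a statement that does not mention networks.

**Theorem 3.3.** *Fix $c$. Let $\mathbf v\in[0.1,0.9]^n$ have at most $c$ distinct entries and an integer sum $s$. Then $\mathbf v$ is a convex combination of at most $(2+o(1))\Lambda(n)$ vectors in $\{0,1\}^n$, each with exactly $s$ ones. The error term is uniform in $\mathbf v$ as $n\to\infty$.*

The entries of $\mathbf v$ may be irrational. Constant vectors give the following consequence.

**Corollary 3.4.** *Let $0<s<n$ and $q=n/\gcd(n,s)$. Consider random $s$-subsets of $[n]$ that include each element with probability $s/n$. As $q\to\infty$, their least possible support size is*

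$$(1+o(1))\left(\frac n{\min\{s,n-s\}}+2\Lambda(q)\right).$$

Systematic sampling has support size $q$ in this setting.

## 4 Solution path for binary, periodic labels

A *square wave* here has $k$ alternating runs of length $N/k$, where $k>m$ and $k\equiv m\pmod 2$. For even $m$, these are the waves of [1, Section 4] that do not belong to the dictionary. Proofs are in Appendix D.

**Theorem 4.1.** *For a square wave, $\mathbf z=\mathbf 0$ solves (1) exactly when $\beta\ge\beta_c=mN/k$. For $0<\beta<\beta_c$, the solutions of (1) are $1-\beta/\beta_c$ times the solutions of (2). Hence, for these $\beta$, $p_r^*=p^*$ if and only if $r\ge R(k,m)$.*

Theorem 3.2 therefore gives the threshold for the Lasso equivalence along the whole path. The next result measures the loss below that threshold.

**Theorem 4.2.** *Fix $0<\eta\le1/3$. Let $\Gamma(r)$ be the supremum of $(p_r^*-p^*)/N$ over all $\beta>0$ and all square waves and widths with $k,m$ even and $\eta\le m/k\le1-\eta$. Then, as $r\to\infty$,*

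$$r^{-(2+o(1))r}\le\Gamma(r)\le r^{-(1/2-o(1))r}.$$

Equal run lengths are essential in Theorem 4.1.

**Proposition 4.3.** *Let $m,J\ge4$ be even. Let $\mathbf y$ consist of $m-2$ runs of length 2 followed by $J$ runs of length 1, with alternating signs. For $m\le\beta<2m-2$, every solution of (1) has at least $(J+1)/3$ nonzero entries.*

When $J=2m$, these labels have a minimum-weight interpolant with $O(\Lambda(N))$ units. At $\beta=m$, they need more than $N/6$ units.

## 5 Conclusion

For minimum-weight interpolation of binary labels, and along the solution path of square waves, the number of units needed is determined asymptotically by the fraction $m/k$. We have not found a formula for unequal runs at positive $\beta$, or the exact exponent in Theorem 4.2.

## Appendix

## A Reduction to a cycle

*Proof of Lemma 3.1.* Define the linear functional

$$\psi(\mathbf v)=\tfrac14\sum_{n=1}^N(y_n-y_{n-1})(v_n-v_{n-1}).$$

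Then $\psi(\mathbf y)=k$, and $\psi(\mathbf h)\le\kappa(\mathbf h)\le m$ for each feature. Every representation of $\mathbf y$ thus has weight at least $k/m$. Equality holds exactly when all its features are *tight*, meaning $\psi(\mathbf h)=m$.

A tight feature has $m$ closed switches, and at each of them $(h_{n-1},h_n)=(y_{n-1},y_n)$. So $h_ny_n$ is constant on each run, and $\mathbf h=\mathbf y^I$ for some $I$. Two adjacent negated runs would create a switch in the wrong direction, so $I$ is independent. For independent $I$ we have $\psi(\mathbf y^I)=\kappa(\mathbf y^I)=k-2|I|$. The tight features therefore correspond exactly to the independent $s$-sets.

On run $j$, the equation $\mathbf y=\frac km\mathbb E\,\mathbf y^I$ reads $1=\frac km(1-2\Pr[j\in I])$. This is $\Pr[j\in I]=s/k$. A uniformly random rotation of $\{1,3,\dots,2s-1\}$ satisfies it, so the value $k/m$ is attained, with at most $k$ sets.

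Taking preimages under the covering map $C_{gk}\to C_k$ shows that

$$R(gk,gm)\le R(k,m). \tag{3}$$

This gives $R(k,m)\le k/\gcd(k,s)$. That number is the denominator of $s/k=(1-m/k)/2$, which is $q$ or $2q$.

For the lower bound, the sets $I$ must cover all $k$ vertices. Also, the edges that miss $I$ form an $m$-set containing each edge with probability $m/k$. These $m$-sets must cover all $k$ edges. ∎

## B Lower bound

**Lemma B.1.** *Suppose $\mathbf 1\in\mathbb R^k$ is a nonnegative combination of $r$ indicator vectors of $h$-sets. Put $Q=k/\gcd(k,h)$. Then $r\ge(1-o(1))(k/h+2\Lambda(Q))$ as $Q\to\infty$.*

*Proof.* Take $r$ minimal. The indicators are then linearly independent, since a dependence would let us move the coefficients until one vanishes. The coefficients satisfy $0<z_i\le1$, and their sum is $Z=k/h\le r$.

Choose $r$ coordinates that give a nonsingular $0/1$ matrix $M$ with $M\mathbf z=\mathbf 1$. By Cramer's rule, $Z\det M$ is an integer. The denominator of $Z$ is $Q/Z$, so

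$$|\det M|\ge Q/Z\ge Q/r.$$

Hadamard's inequality gives $|\det M|\le r^{r/2}$, so $r\to\infty$.

Put $\delta=1/\log r$. Call column $i$ *light* if $z_i<\delta$, and let $\ell$ be the number of light columns. Then $Z\le r-\ell+\delta r$.

Each row has at most $1/\delta$ ones in columns that are not light. After the light columns are divided by $\sqrt r$, each row has squared norm at most $1+1/\delta$. Hadamard's inequality now gives

$$Q/r\le r^{\ell/2}(1+1/\delta)^{r/2}.$$

Taking logarithms and using the bound on $Z$,

$$Z+\frac{2\log Q}{\log r}\le r+\delta r+2+\frac{r\log(1+1/\delta)}{\log r}=(1+o(1))r.$$

If $r\le\log Q$, this proves the claim. Otherwise $\Lambda(Q)=o(r)$, and the claim follows from $Z\le r$. ∎

## C Upper bound

### C.1 Fixing a residue

The main step is to find few groups from which one can sample evenly while controlling the total size modulo a large number.

**Lemma C.1.** *Fix $c$. Let $u$ be a large power of two, let $\lambda=\Lambda(u)$, and let $\mathcal R$ be a set of at most $c$ residues modulo $u$. There are nonnegative integers $\mu_1,\dots,\mu_g$ with the following properties, uniformly in $\mathcal R$.*

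1. *$g\le(2+o(1))\lambda$.*
2. *$\sum_i\mu_i=Ku$ for an integer $K=O(\lambda/\log\lambda)$.*
3. *For each $\tau\in\mathcal R$ and $p\in[0.1,0.9]$, some random set $G\subseteq[g]$ contains each index with probability $p$ and always satisfies $\sum_{i\in G}\mu_i\equiv\tau\pmod u$.*

*Proof.* **Parameters.** Let $b$ be the power of two with $\lambda/\log\lambda\le b<2\lambda/\log\lambda$, and put $B=4b-1$. Let $t$ be the least multiple of $B$ with $b^t\ge u$. Then $u$ divides $b^t$, $t\sim\lambda$, and $t/B=O(\log\lambda)$. Put $\ell=\lceil\log_2(110bt)\rceil$.

Let $S$ be the $0/1$ form of Sylvester's Hadamard matrix. Its rows and columns are indexed by the $B$ nonzero vectors of $\mathbb F_2^{\log_2(4b)}$, and its entries are their inner products. Over the reals,

$$\sum_aS_{aj}=2b,\qquad \sum_aS_{ai}S_{aj}=b+b\,\mathbf 1\{i=j\}. \tag{4}$$

Split $\{0,\dots,t-1\}$ into batches $P$ of $B$ indices. Within each batch, label the columns of $S$ by the elements of $P$.

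**Items.** We create items with sizes in $\mathbb Z/u$. A *single* item appears once in the final list. A *repeated* item appears 50 times.

| Item | Kind | Size modulo $u$ |
|---|---|---|
| $\mathsf x_j$, for $0\le j<t$ | single | $b^j$ |
| $\mathsf w_{P,a}$, for each batch and row | single | $\sum_{j\in P}S_{aj}b^j$ |
| $\mathsf X_P$ | repeated | $\sum_{j\in P}b^j$ |
| $\mathsf Y_P$ | repeated | $b\sum_{j\in P}b^j$ |
| $\mathsf T_i$, for $0\le i\le\ell$ | repeated | $2^i\tau$ |
| $\mathsf D_i$, for $1\le i<b$ | repeated | $\sum_{j:d_j\ge i}b^j$ |

The last two rows are created separately for each $\tau\in\mathcal R$. In the last row, $d_0,\dots,d_{t-1}$ are the base-$b$ digits of $2^\ell\tau\bmod u$.

We work with formal linear combinations of items. Let $E_1$ be the sum of all single items, and $E_2$ the sum of all repeated items. Add one padding item of each kind so that both sums have size $0$ modulo $u$. The integers $\mu_i$ are the least nonnegative representatives of the sizes, listed with their multiplicities.

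There are $2t+1$ single items and $O(b)$ repeated items, which gives property 1.

The nonzero sizes of the $\mathsf x_j$ are distinct powers of two below $u$, so they sum to less than $u$. By (4), the sizes of the $\mathsf w_{P,a}$ sum to at most $2bu$. The remaining $O(b)$ entries are each below $u$. The padding makes the total a multiple of $u$. This gives property 2.

**Relations.** Fix $\tau$. The following *relations* have size $0$ modulo $u$, by the definitions and (4). We set $\mathsf x_t=0$, which is consistent because $u\mid b^t$.

$$\begin{aligned}
\rho_1&=\sum_{j\in P}\mathsf x_j-\mathsf X_P,
&\rho_{2,a}&=\mathsf w_{P,a}+\sum_{j\in P}(1-S_{aj})\mathsf x_j-\mathsf X_P,\\
\rho_3&=\sum_a\mathsf w_{P,a}-2\mathsf Y_P,
&\rho_{4,j}&=\mathsf x_{j+1}+\sum_a(1-S_{aj})\mathsf w_{P,a}-\mathsf Y_P\quad(j\in P),\\
\rho_{5,i}&=\sum_{j:d_j\ge i}\mathsf x_j-\mathsf D_i,
&\rho_6&=\sum_i\mathsf D_i-\mathsf T_\ell.
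\end{aligned}$$

The first four families occur for every batch $P$. In every relation, single items have coefficients in $\{0,1\}$ and repeated items have coefficients in $[-2,2]$.

Define the *cost* of a formal combination as the least $\sum|c_\rho|$ among its real representations $\sum c_\rho\rho$ by relations. For $j\in P$, equation (4) gives

$$\mathsf x_{j+1}-b\,\mathsf x_j=\rho_{4,j}-\tfrac12\rho_3-\sum_a\big(\tfrac12-S_{aj}\big)(\rho_{2,a}-\rho_1).$$

The right side has cost at most $B+\frac32\le5b$. Hence

$$\operatorname{cost}(\mathsf x_j)\le5+\operatorname{cost}(\mathsf x_{j+1})/b.$$

Downward induction from $\mathsf x_t=0$ gives $\operatorname{cost}(\mathsf x_j)\le10$. Using $\rho_{5,i}$ and $\rho_6$,

$$\operatorname{cost}(\mathsf T_\ell)\le1+(b-1)(1+10t)\le11bt.$$

By the choice of $\ell$, we can therefore write

$$-2^{-\ell}\mathsf T_\ell=\sum_\rho c_\rho\rho,\qquad \sum_\rho|c_\rho|\le0.1.$$

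**The random set.** We define three random integer combinations, each always of size $0$ modulo $u$.

First, let $V_1=\mathsf T_{i+1}-2\mathsf T_i$ with probability $2^{-i-1}$ for $0\le i<\ell$, and let $V_1=0$ otherwise. The expectation telescopes to $\mathbb EV_1=2^{-\ell}\mathsf T_\ell-\mathsf T_0$.

Second, let $V_2$ equal:

- $\rho$ with probability $c_\rho$, for each $c_\rho>0$;
- $E_1-\rho$ with probability $|c_\rho|$, for each $c_\rho<0$;
- $E_1$ with probability $p-\sum_{c_\rho<0}|c_\rho|$;
- $0$ with probability $1-p-\sum_{c_\rho>0}c_\rho$.

These probabilities are nonnegative and sum to one. We get $\mathbb EV_2=pE_1-2^{-\ell}\mathsf T_\ell$.

Third, let $V_3=JE_2$, where $J$ is a random integer in $[5,45]$ with mean $50p$.

Now put $V=\mathsf T_0+V_1+V_2+V_3$. Its size is always $\tau$ modulo $u$, and

$$\mathbb EV=pE_1+50pE_2.$$

Its coefficients on single items are $0$ or $1$. Its coefficients on repeated items are integers within $5$ of $J$, so they lie in $[0,50]$. For each item, select as many copies as $V$ prescribes, uniformly at random. The selected indices form the required set $G$. ∎

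### C.2 Fixing the sum

*Proof of Theorem 3.3.* Let $\lambda=\Lambda(n)$. Choose a power of two $u$ such that $n/u$ is within a factor of two of $\lambda/\sqrt{\log\lambda}$. Then $\Lambda(u)\sim\lambda$.

We partition the coordinates into groups on which $\mathbf v$ is constant.

- From each level set of $\mathbf v$, remove a *remainder* of fewer than $u$ coordinates, leaving a multiple of $u$.
- For each subfamily of remainders, take $s$ minus its total size, modulo $u$. Apply Lemma C.1 to these at most $2^c$ residues. Since $Ku=o(n)$, groups of sizes $\mu_1,\dots,\mu_g$ fit in what is left of the largest level set.
- Cut everything else into *blocks* of size $u$ within level sets. Their number is $T\sim n/u$.

Now choose a random union of groups. Include each remainder independently, with probability equal to its value in $\mathbf v$. Conditional on this choice, use Lemma C.1 to make the number of chosen coordinates congruent to $s$ modulo $u$. Here $p$ is the value of $\mathbf v$ on the largest level set.

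It remains to choose an integer number $J$ of blocks to reach exactly $s$. Let $v'_1,\dots,v'_T$ be the values of $\mathbf v$ on the blocks. All other coordinates have the right marginals, so $\mathbb EJ=\sum_iv'_i$. Moreover, $|J-\mathbb EJ|\le K+c=o(T)$.

For large $n$, the vector with entries $v'_i+(J-\mathbb EJ)/T$ therefore lies in $\{\mathbf x\in[0,1]^T:\sum_ix_i=J\}$. The vertices of this polytope are $0/1$ vectors, so we can choose exactly $J$ blocks with these conditional marginals.

The resulting set always has size $s$, and its expected indicator is $\mathbf v$. It is a union of groups, of which there are at most $g+T+c\le(2+o(1))\lambda$. Carathéodory's theorem in the space of vectors constant on groups completes the proof. ∎

### C.3 Independent sets

**Proposition C.2.** *If $\theta=s/k\in[3/10,7/18]$, then $R(k,m)\le(2+o(1))\Lambda(k)$ as $k\to\infty$.*

*Proof.* Let $a=2$ if $k$ is even, and $a=5$ if $k$ is odd. Cut $C_k$ into $a$ consecutive paths, each with an odd number $k/a+O(1)$ of vertices. In each path, call the first, third, ..., last vertices *outer* and the others *inner*. The set of all inner vertices is independent.

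We first give the outer vertices their full mass $\theta$, using boundedly many sets. For $i\in\mathbb Z/a$, let $F_i=\{i\}$ if $a=2$, and $F_i=\{i,i+2\}$ if $a=5$. Put $\gamma=|F_i|/a$.

A set of *type $i$* consists of all outer vertices of the paths in $F_i$, together with $s_i$ of the $n_i$ inner vertices of the other paths. Here $s_i$ is chosen to make the total $s$. Such a set is independent. It exists for large $k$, because

$$\frac{s_i}{n_i}=\frac{2\theta-\gamma}{1-\gamma}+O(1/k),\qquad \frac{2\theta-\gamma}{1-\gamma}\in\Big[\frac15,\frac{17}{27}\Big].$$

Arrange those $n_i$ vertices in a circle. Take the 1000 arcs of length $s_i$ that start at positions $\lfloor jn_i/1000\rfloor$, for $0\le j<1000$. The fraction of these arcs containing any given vertex is within $0.001$ of $s_i/n_i$.

Give each of the resulting $1000a$ sets mass $\theta/(1000a\gamma)$. The unused probability is

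$$\pi=1-\theta/\gamma\ge1/36.$$

Each outer vertex now has mass exactly $\theta$. For large $k$, each inner vertex has mass within $0.002$ of

$$(\theta/\gamma)(2\theta-\gamma)=\theta-2\theta\pi.$$

Divide the missing mass at each inner vertex by $\pi$ to obtain a vector $\mathbf v$. Its entries are within $0.072$ of $2\theta$, so they lie in $[0.1,0.9]$. They take at most $5001$ values. Their sum is $(\theta k-(1-\pi)s)/\pi=s$.

Theorem 3.3 writes $\mathbf v$ as a mixture of at most $(2+o(1))\Lambda(k)$ sets of $s$ inner vertices. Adding this mixture with mass $\pi$ gives every vertex probability $\theta$. ∎

**Lemma C.3.**

1. *If $k>3s$, then $R(k,m)\le1+R(k-s,m-s)$.*
2. *If $k>3m$, then $R(k,m)\le2+R(k-2m,m)$.*

*Proof.* For part 1, delete an independent $s$-set $I$ and join the remaining vertices in cyclic order. Independent sets of this $C_{k-s}$ are also independent in $C_k$. Use $I$ with probability $s/k$. Otherwise use a distribution of least support for $C_{k-s}$, whose sets also have size $s$. Every vertex gets probability $s/k$.

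For part 2, we may take $N=k$ and $\mathbf y=(1,-1,1,\dots)$. Change the entries at $2,4,\dots,2m$ to $+1$, obtaining $\mathbf y'$ with $\kappa(\mathbf y')=k-2m$.

Set $\mathbf h=\mathbf h'=-1$ at these $m$ indices. On the $m+1$ remaining stretches, let $\mathbf h=-\mathbf h'$ be successively $1,-1,1,\dots$. Both vectors change sign exactly $m$ times, and $\mathbf y=\mathbf y'+\mathbf h+\mathbf h'$. An optimal representation of $\mathbf y'$ thus yields one of $\mathbf y$ with weight $(k-2m)/m+2=k/m$. ∎

### C.4 Proofs of Theorem 3.2 and Corollary 3.4

*Proof of Theorem 3.2.* For the lower bound, apply Lemma B.1 twice. The sets $I$ have $h=s$ and $Q\in\{q,2q\}$. The sets of edges missing $I$ have $h=m$ and $Q=q$. Both families cover their ground sets uniformly, and $k/s=2k/(k-m)$.

For the upper bound, use (3) to divide $k$ and $m$ by $\gcd(k,s)$. This preserves the ratios and makes $k\le2q$.

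Apply part 1 of Lemma C.3 while $k/s>10/3$. Each step lowers $k/s$ by one and costs one unit. If at least one step is made, the process ends with $k/s>7/3$, and hence $k/m<7$. In every case it ends with $k/m\ge5/2$.

Then apply part 2 while $k/m>9/2$. Each step lowers $k/m$ by two and costs two units. We end with $k/m\in[5/2,9/2]$, which is the range of Proposition C.2.

In terms of the original ratios, these steps cost at most $\max\{k/m,k/s\}+7$ units. For any $\varepsilon>0$, the remaining instance costs at most $(2+\varepsilon)\Lambda(2q)+O_\varepsilon(1)$. This follows from Proposition C.2 when the remaining $k$ is large, and from $R\le k$ otherwise. Since $\Lambda(2q)\sim\Lambda(q)\to\infty$, the theorem follows. ∎

*Proof of Corollary 3.4.* By taking complements, assume $s\le n/2$. Lemma B.1 gives the lower bound.

For the upper bound, merge the elements into $q$ equal groups, so that we may take $n=q$. Remove disjoint $s$-sets, as in part 1 of Lemma C.3, until $2\le n/s\le3$. Each removal lowers $n/s$ by one and costs one set. If the remaining $n$ is large, apply Theorem 3.3 to the constant vector. Otherwise use the $n$ rotations of one set. ∎

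## D Proofs of results in Section 4

Suppose $\mathbf y$ has $k\equiv m\pmod2$ alternating runs in the linear order, of any lengths. For a feature $\mathbf h$, let $\bar h_j$ be the average of $h_ny_n$ over run $j$. We claim that

$$\sum_j\bar h_j\le m. \tag{5}$$

To see this, choose one index from each run. On this subsequence, $\mathbf y$ alternates and $\mathbf h$ is still a feature. The functional $\psi$ of Appendix A is then the inner product with the labels, so that inner product is at most $m$. Averaging over the choices proves (5).

*Proof of Theorem 4.1.* By (5), $\mathbf y^T\mathbf h\le mN/k=\beta_c$, with equality for tight features. The subgradient condition at $\mathbf 0$ gives the first statement.

For $\beta<\beta_c$, put $t=1-\beta/\beta_c$. The objective at $\mathbf f=\sum_iz_i\mathbf h_i$, with $z_i\ge0$, equals

$$\frac N2(1-t^2)+\frac12\|\mathbf f-t\mathbf y\|_2^2+(1-t)\sum_iz_i(\beta_c-\mathbf y^T\mathbf h_i). \tag{6}$$

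The last two terms are nonnegative. Both vanish exactly when $\mathbf f=t\mathbf y$ and $\sum_iz_i=tk/m$. Lemmas 3.1 and 2.1 finish the proof. ∎

*Proof of Theorem 4.2.* **Upper bound.** We may assume $\beta<\beta_c\le N$. Let $Q$ be large and $g=\lceil k/(2Q)\rceil$. Round $k$ and $m$ down to multiples $k'$ and $m'$ of $2g$. Each decreases by at most $2g-2\le k/Q$. Also $k'/\gcd(k',m')\le Q$, and $m'/k'\in[\eta/2,1-\eta/2]$.

Negate $(k-k')/2$ pairwise nonadjacent runs of $\mathbf y$ to get $\mathbf y'$. It has $k'$ closed switches and differs from $\mathbf y$ in at most $N/(2Q)$ entries.

Apply Theorem 3.2 at width $m'$, using Lemma 3.1 for bounded denominators. This represents $\mathbf y'$ by at most $(2+o(1))\Lambda(Q)$ features, with total weight $k'/m'=k/m+O_\eta(1/Q)$. They are also features at width $m$. Multiplying the coefficients by $t=1-\beta/\beta_c$ gives objective at most $p^*+O_\eta(N/Q)$.

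For fixed $0<\varepsilon<1/2$, take $Q=r^{(1/2-\varepsilon)r}$. Then $2\Lambda(Q)\sim(1-2\varepsilon)r$, so at most $r$ features are used when $r$ is large.

**Lower bound.** Let $q\in\{r^r,r^r+1\}$ be odd. Take $N=k=2q$, $m=q+1$ and $\beta=\beta_c/2$. Theorem 3.2 gives $R(k,m)\sim2r$, so $R(k,m)>r$ for large $r$.

Consider an optimal network with $r$ units, and put $\Delta=p_r^*-p^*$. Its non-tight features have $m-\mathbf y^T\mathbf h\ge2$ by parity. By (6), their total weight is at most $\Delta$. Its tight features alone therefore give a vector within $\sqrt{2\Delta}+\Delta$ of $\mathbf y/2$ in the sup norm.

Let $d$ be the sup-norm distance from $\mathbf y$ to the cone generated by those tight features. Then $0<d\le1$, because $R(k,m)>r$.

The number $d$ is the value of a linear program in at most $r+1$ nonnegative variables, with all data in $\{0,\pm1\}$. Cramer's rule at an optimal vertex and Hadamard's inequality give $d\ge(r+1)^{-(r+1)/2}$. Since $\sqrt{2\Delta}+\Delta\ge d/2$, we obtain $\Delta\ge d^2/32$. Dividing by $N\le2r^r+2$ proves the bound. ∎

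*Proof of Proposition 4.3.* Call the runs of length 2 *long* and the other $J$ positions *short*. For a short position $n$, let $\mathbf g^{(n)}$ agree with $\mathbf y$ on the long runs and at $n$, and equal $-y_n$ elsewhere. It has $m-3$ closed switches between long runs and three more, so it is a feature.

For $0<t\le1/2$, put $\mathbf f=(t/J)\sum_n\mathbf g^{(n)}$. Then $\mathbf f=t\mathbf y$ on the long runs, and $\mathbf f=(2t/J)\mathbf y$ elsewhere.

Let $\alpha=1-2t/J$ and $\alpha'=2(1-t)-\alpha$. Both are positive. By (5), every feature satisfies

$$(\mathbf y-\mathbf f)^T\mathbf h=\alpha\sum_j\bar h_j+\alpha'\sum_{j\text{ long}}\bar h_j\le\alpha m+\alpha'(m-2)=:\beta(t).$$

Equality holds for each $\mathbf g^{(n)}$. By the subgradient conditions, $\mathbf f$ is an optimal fit at $\beta(t)$, and it is the only one by strict convexity of the loss. As $t$ ranges over $(0,1/2]$, $\beta(t)$ covers $[m,2m-2)$.

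Every feature used by any solution must also attain equality. It therefore agrees with $\mathbf y$ on all long runs, which uses $m-3$ closed switches. The fit changes value at $J+1$ other indices, and each feature switches at no more than three of them. At least $(J+1)/3$ features are needed. ∎
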